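# Exact rate of convergence of the posterior distribution in generalised linear inverse problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1 The prior distribution in ill-posed inverse problems

Suppose that the distribution of the data depends on an unknown vector $x$ only through $Ax$. When $A$ has a nontrivial null space, even noiseless data leave a whole set of candidate solutions. A Bayesian analysis chooses between them by means of a prior density proportional to $\exp\{-g(x)/\gamma^2\}$. If the noise level $\tau$ and the prior scale $\gamma$ decrease together at suitable speeds, the posterior distribution collapses onto the candidate $x^\star$ with the smallest value of $g$.

The two scales compete. A small $\gamma$ is needed to confine the posterior along the null space, but it also draws the posterior away from the data, by an amount governed by $\nu=\tau/\gamma^2$. The outcome depends on the shape of $g$ near $x^\star$. In imaging this shape is often far from quadratic: total variation and $\ell^1$ penalties have corners, and intensities are constrained to be nonnegative.

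### 1.2 Rates of convergence of the posterior distribution

Hofinger and Pikkarainen (2007) measured convergence by the Ky Fan distance $\rho_\tau$ between the random posterior and the point mass at $x^\star$, for Gaussian noise and Gaussian priors; see also Neubauer and Pikkarainen (2008). Bochkina (2013, Theorem 3) extended their bound to generalised linear inverse problems. For an interior point $x^\star$, and a log likelihood and log prior with Lipschitz-type control of the Hessians, she obtained

$$
\rho_\tau\le\max\Big\{2\rho_Y,\ \Delta,\ \bar c_1\rho_Y+\bar c_2\nu+(1+o(1))\sqrt{4t_\tau\log\tfrac1{4t_\tau}}\Big\},\qquad t_\tau=\tau\operatorname{tr}H_\nu^{-1}. \tag{1}
$$

Here $\rho_Y$ is the Ky Fan size of the noise, $H_\nu$ is the Hessian of the penalised negative log likelihood, and $\Delta$ is a posterior tail probability, which is assumed to be small. For an ill-posed problem, optimising (1) over $\nu$ gives the order $[\tau\log(1/\tau)]^{1/3}$.

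Boundary points were studied for smooth priors by Bochkina and Green (2011, 2014) and Bochkina (2013, Section 6), who found faster contraction in the constrained directions. Gerth, Hofinger and Ramlau (2016) transferred deterministic rates for regularised point estimates to the Ky Fan metric.

Later work has mainly used other distances. Hasenpflug, Rudolf and Sprungk (2022) gave Wasserstein rates for concentrating measures. Spokoiny (2022) and Katsevich and Katsevich (2026) analysed Laplace approximations of smooth posteriors in high dimension. Brunel (2026) proved Bernstein–von Mises theorems for constrained log-concave posteriors, with a fixed prior and a nonsingular information matrix. Convergence in total variation does not by itself determine $\rho_\tau$, which depends on tail probabilities that vanish with $\tau$.

To our knowledge, these works leave open the asymptotic value of $\rho_\tau$, and the question of which priors improve on the exponent $1/3$.

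### 1.3 Main results of the paper

**Summary.** In fixed dimension we replace the bound (1) by an asymptotic equality. The prior need not be differentiable, and $x^\star$ may lie anywhere on the boundary. In growing dimension we sharpen (1) and match it from below within a factor of 3.

**Main result.** Let $\mathcal R(s)$ be the largest distance from $x^\star$ of a point that minimises the penalised negative log likelihood to within $s$, when the data range over a noise ellipsoid of radius $\sqrt{2s}$. Theorem 2 states that, under local convexity and a moderate deviation condition on the noise,

$$
\rho_\tau=(1+o(1))\,\varepsilon_\tau,\qquad\text{where}\quad \varepsilon_\tau=\mathcal R\big(\tau\log(1/\varepsilon_\tau)\big),
$$

provided that the posterior tail is negligible. We prove that it is negligible for log-concave posteriors, and for exponential families under mild global conditions.

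**Smooth priors.** We find the sharp constants and show that the exponent $1/3$ cannot be improved. For instance, for an ill-posed problem with $g(x)=\|x\|^2/2$, an interior point $x^\star\ne0$ and information matrix $\Omega$, the best choice of $\gamma$ gives

$$
\rho_\tau\sim 3^{1/6}\,\big[\|\Omega^+x^\star\|\,\tau\log(1/\tau)\big]^{1/3}.
$$

**Non-smooth priors and constraints.** For polyhedral penalties, such as $\ell^1$ and anisotropic total variation, the ill-posed problem has the parametric rate $[\tau\log(1/\tau)]^{1/2}$. At interior points other than prior modes, we characterise all convex priors with this property. For smooth plus polyhedral penalties under linear constraints, we determine the order of $\rho_\tau$ as a function of $\nu$ and $\gamma$.

**Growing dimension.** Theorem 3 separates the trace in (1) from the logarithm and weakens the restriction on the dimension. Like (1), it requires no moments of the noise.

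Sections 2 and 3 fix the model and the distances. Section 4 contains the main result, Section 5 treats growing dimension, and Section 6 treats non-smooth priors. Section 7 discusses limitations. The proofs are collected in the appendix.

## 2 Model formulation

### 2.1 Likelihood, prior and posterior

We use the model of Bochkina (2013). The data $Y\in\mathbb R^n$ have density $C_{y,\tau}\exp\{-f_y(x)/\tau\}$, where $x\in\mathcal X\subseteq\mathbb R^p$ and $f_y(x)$ depends on $x$ only through $Ax$. They are generated at $x_{\rm true}$ and converge in probability to the exact data $y_0$ as $\tau\to0$. The prior density is proportional to $\exp\{-g(x)/\gamma^2\}$ and may be improper. The posterior is therefore

$$
\mu_y(dx)\propto e^{-h_y(x)/\tau}\,1_{\mathcal X}(x)\,dx,\qquad h_y=f_y+\nu g,\qquad \nu=\tau/\gamma^2 .
$$

We assume that $\mu_y$ is proper for each $y$ considered, and that $g$ has a unique minimiser $x^\star$ on $\{x\in\mathcal X:Ax=Ax_{\rm true}\}$.

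### 2.2 Sublevel sets

Write $B(x,r)$ for the closed Euclidean ball. We choose $\delta\in(0,1)$ and assume that $\mathcal C=\mathcal X\cap B(x^\star,\delta)$ is closed and convex with nonempty interior. Let $\bar\mu_y$ be $\mu_y$ conditioned on $\mathcal C$, and put

$$
\Delta_y=\mu_y(\mathcal X\setminus\mathcal C),\qquad S_y(s)=\{x\in\mathcal C:h_y(x)\le\min_{\mathcal C}h_y+s\},\qquad R_y(s)=\max_{x\in S_y(s)}\|x-x^\star\|.
$$

The sets $S_y(s)$ depend on $\tau$ only through $\nu$.

We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if the ratio stays between positive constants. Limits may be taken along any sequence $\tau\to0$. The letters $c,C$ denote positive constants independent of $\tau$. The symbols $\preceq$ and $M^+$ denote the order on symmetric matrices and the pseudoinverse.

## 3 Distances to a point mass

The Ky Fan distance from zero of a random vector or variable $Z$ is

$$
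\rho_{\rm K}(Z,0)=\min\{\varepsilon\ge0:\mathbb P(\|Z\|>\varepsilon)\le\varepsilon\}.
$$

Thus $\mathbb P(\|Z\|>a)\le b$ implies $\rho_{\rm K}(Z,0)\le\max(a,b)$, while $\mathbb P(\|Z\|\ge a)\ge a$ implies $\rho_{\rm K}(Z,0)\ge a$.

The Prokhorov distance $\rho_{\rm P}$ between two laws is the smallest value of $\rho_{\rm K}(X-X',0)$ over their couplings (Dudley, 2002). In particular,

$$
\rho_{\rm P}(\mu,\delta_{x^\star})=\min\{\varepsilon\ge0:\mu(\|x-x^\star\|>\varepsilon)\le\varepsilon\}.
$$

Conditioning on $\mathcal C$ does not decrease the mass of any ball centred at $x^\star$, so

$$
\rho_{\rm P}(\bar\mu_y,\delta_{x^\star})\le\rho_{\rm P}(\mu_y,\delta_{x^\star}). \tag{2}
$$

The quantity studied in this paper, and bounded in (1), is

$$
\rho_\tau=\rho_{\rm K}\big(\rho_{\rm P}(\mu_Y,\delta_{x^\star}),\,0\big).
$$

## 4 Exact rate in the Ky Fan metric

### 4.1 Assumptions on the model

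Except in Theorem 1 and Section 5, the dimensions and the functions $f_y$, $g$ are fixed, $\delta$ is fixed, and $\nu=\nu(\tau)$ is bounded. For a positive semidefinite matrix $\Sigma$, define the noise ellipsoids

$$
\mathcal E(s)=\{y_0+\Sigma^{1/2}z:\|z\|^2\le2s\}.
$$

We assume that $f_y$ is defined for all $y$ in some $\mathcal E(s_0)$, even if $Y$ is discrete. We also assume that the following conditions hold for small $\tau$, with a fixed matrix $W$ and a fixed constant $K$.

**(A1) Convexity in $x$.** For $y\in\mathcal E(s_0)$, the functions $f_y$ and $g$ are continuous on $\mathcal C$, and $h_y(x)-\frac12\|Wx\|^2$ is convex on $\mathcal C$.

**(A2) Continuity in $y$.** For $y,y'\in\mathcal E(s_0)$ and $x,x'\in\mathcal C$,

$$
|(f_y-f_{y'})(x)-(f_y-f_{y'})(x')|\le K\|y-y'\|\,\|W(x-x')\|.
$$

**(A3) Moderate deviations of $Y$.** Almost surely $Y-y_0$ lies in the range of $\Sigma$. Whenever $L\to\infty$ and $L=O(\log(1/\tau))$, the vector $(Y-y_0)/\sqrt{\tau L}$ satisfies the large deviation principle on this range, with speed $L$ and rate function $\frac12u^T\Sigma^+u$.

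Both $W$ and $\Sigma$ may be singular. In particular, no curvature is required along the null space of $A$.

### 4.2 Rates of convergence

We begin with a bound for a fixed data set, valid in every dimension.

**Theorem 1.** *Let $h_y$ be continuous and convex on $\mathcal C$. For $L>p$, put $\theta=(p/L)\log(eL/p)$ and $\Lambda=(1+\theta)/(1-\theta)$. Then*

$$
\min\{e^{-L},\ \Lambda^{-2}R_y(\tau L)\}\ \le\ \rho_{\rm P}(\mu_y,\delta_{x^\star})\ \le\ \max\{e^{-L}+\Delta_y,\ \Lambda R_y(\tau L)\}.
$$

The upper bound rests on the known concentration of a log-concave measure on a level set of its density (Klartag and Milman, 2005), which Pereyra (2017) used for Bayesian credible regions. Fresen (2013) compared level sets with quantiles for a fixed log-concave measure. We need a comparison that is uniform in the measure, since the posterior changes shape as $\tau\to0$. Theorem 1 provides it, because $\Lambda\to1$ as $L/p\to\infty$ whatever $h_y$ is.

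To account for the randomness of the data, define

$$
\mathcal R(s)=\sup_{y\in\mathcal E(s)}R_y(s),\qquad 0<s\le s_0 .
$$

**Theorem 2.** *Assume (A1)–(A3). For small $\tau$, the equation*

$$
\varepsilon=\mathcal R\big(\tau\log(1/\varepsilon)\big) \tag{3}
$$

*has a unique solution $\varepsilon_\tau$. Put $L_\tau=\log(1/\varepsilon_\tau)$ and $\Delta^\star=\sup\{\Delta_y:y\in\mathcal E(2\tau L_\tau)\}$.*

1. *If $\rho_\tau\to0$, then $R_{y_0}(\tau)\to0$.*
2. *If $R_{y_0}(\tau)\to0$, then $\varepsilon_\tau\to0$, $\varepsilon_\tau\asymp R_{y_0}(\tau L_\tau)$, and*
$$
(1-o(1))\,\varepsilon_\tau\le\rho_\tau\le(1+o(1))\,\varepsilon_\tau+\Delta^\star .
$$
3. *If, in addition, $\mathcal X$ is convex and $h_y$ is convex on $\mathcal X$ for $y\in\mathcal E(s_0)$, then $\Delta^\star=o(\varepsilon_\tau)$, and hence $\rho_\tau\sim\varepsilon_\tau$.*

For log-concave posteriors, $R_{y_0}(\tau)\to0$ is therefore necessary and sufficient for consistency. The order of the rate can be read from the noiseless problem, and the noise affects only the constant.

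### 4.3 Regular likelihoods and the exponential family

We call the likelihood *regular* if (A3) holds and $f_y(x)=k_y(A_1x)+\ell(x)$, with the following properties.

- The matrix $A_1$ consists of some rows of $A$. The function $\ell(x)$ is the sum of the remaining coordinates of $Ax$, each of which is nonnegative on $\mathcal X$ and zero at $x^\star$.
- The gradient $\nabla k_y(\eta)$ is continuously differentiable in $(y,\eta)$ near $(y_0,A_1x^\star)$ and vanishes at that point. The matrix $V=\nabla^2k_{y_0}(A_1x^\star)$ is positive definite.

If the likelihood is regular and $g$ is continuous and convex near $x^\star$, then (A1) and (A2) hold with $W=cA_1$ for small $\delta$ and $s_0$.

An exponential family has $f_y(x)=\sum_i[\psi(\vartheta_i)-y_i\vartheta_i]$, with natural parameter $\vartheta=\vartheta(Ax)$. Suppose that $\vartheta$ is $C^2$ with invertible Jacobian at $Ax^\star$, and that $\vartheta^\star=\vartheta(Ax^\star)$ is interior to the natural parameter space. Then

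$$
\tau\log\mathbb E\,e^{\langle t,Y\rangle/\tau}=\sum_i[\psi(\vartheta^\star_i+t_i)-\psi(\vartheta_i^\star)].
$$

A second order expansion and the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998) give (A3) with $\Sigma=\operatorname{diag}\psi''(\vartheta_i^\star)$, and the likelihood is regular. We also allow Poisson observations with identity link and mean zero. They vanish almost surely and contribute the term $\ell$.

When $h_y$ is convex only locally, as for Gamma noise with identity link, the next lemma controls the tail. Write $\Phi=f_{y_0}-f_{y_0}(x^\star)$.

**Lemma 1.** *Consider an exponential family as above, satisfying (A1)–(A3). Suppose that $\mathcal X$ is closed, that $\Phi$ and $g$ are lower semicontinuous, and that $\Phi(x)=0$ only if $Ax=Ax^\star$. Suppose also that $\Phi+g$ has bounded sublevel sets and that $\int_{\mathcal X}e^{-(\Phi+g)/\tau_0}<\infty$ for some $\tau_0>0$. If $\nu\to0$ and $\gamma^2\log(1/\tau)\to0$, then $\Delta^\star=o(\varepsilon_\tau)$.*

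In Corollaries 1–3, the upper bounds are asserted under the condition $\Delta^\star=o(\varepsilon_\tau)$, which is supplied by Theorem 2(3) or Lemma 1. The lower bounds do not need it.

### 4.4 Sharp constants for smooth priors

Let $x^\star$ be interior, let the likelihood be regular with $A_1=A$, and let $g$ be $C^2$ near $x^\star$. Assume that $B=\nabla^2g(x^\star)$ is positive definite on $\ker A$; the function $g$ need not be convex. With the columns of $N$ forming a basis of $\ker A$, put

$$
\Omega=A^TVA,\qquad Q=N(N^TBN)^{-1}N^T,\qquad b=(I-QB)\,\Omega^+\nabla g(x^\star).
$$

Let $M=-\partial_y\nabla k_y(Ax^\star)$, evaluated at $y_0$. Exponential families satisfy the information identity $M\Sigma M^T=V$.

**Corollary 1.** *In this setting, let $\nu\to0$.*

1. *If $\ker A=\{0\}$, $M\Sigma M^T=V$ and $\nu^2=o(\tau\log(1/\tau))$, then*
$$
\rho_\tau\sim2\sqrt{\tau\log(1/\tau)/\lambda_{\min}(\Omega)} .
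$$
2. *If $\ker A\ne\{0\}$ and $\gamma\to0$, then*
$$
\rho_\tau\sim\max_{\|u\|\le1}\big\|\nu b+\gamma\sqrt{2\log(1/\gamma)}\;Q^{1/2}u\big\| .
$$
3. *If, in case 2, $\nabla g(x^\star)\ne0$, then*
$$
\rho_\tau\ge(1-o(1))\,\big[\tfrac23\tau\log(1/\tau)\big]^{1/3}\,\min_{a>0}\max_{\|u\|\le1}\|ab+a^{-1/2}Q^{1/2}u\| .
$$
*Asymptotic equality holds for $\nu=a[\frac23\tau\log(1/\tau)]^{1/3}$, with $a$ a minimiser.*

For $g=\|x\|^2/2$, the matrix $Q$ is the projection onto $\ker A$, and $b=\Omega^+x^\star$ is orthogonal to $\ker A$. Minimising $a^2\|b\|^2+1/a$ gives the constant quoted in Section 1.3.

The hypotheses of (1) require a radius $\delta\gg\nu$ with $\delta\nu^2/\tau\to0$, and so they force $\nu^3=o(\tau)$. The optimal choice $\nu^3\asymp\tau\log(1/\tau)$ lies outside that range, but is covered by Corollary 1.

## 5 Inverse problems with growing dimension

### 5.1 A two-sided bound

In this section every part of the model may depend on $\tau$, and (A1)–(A3) are not used. Suppose that $B(x^\star,\delta)\subseteq\mathcal X$ with $\delta\le1/2$. Let $\mathcal Y_{\rm loc}$ be a set of data with $\pi=\mathbb P(Y\notin\mathcal Y_{\rm loc})\le1/2$. Assume that, for $y\in\mathcal Y_{\rm loc}$, the function $h_y$ is $C^2$ on $B(x^\star,\delta)$ and satisfies

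$$
-E\preceq\nabla^2h_y(x)-H\preceq E,\qquad \lambda:=\|H^{-1/2}EH^{-1/2}\|\le\tfrac12, \tag{4}
$$

where $H$ is positive definite. Put $m_y=-H^{-1}\nabla h_y(x^\star)$ on $\mathcal Y_{\rm loc}$ and $m_y=0$ elsewhere. Assume that $\sigma=\sqrt{\tau\|H^{-1}\|}$ is less than 1, and define

$$
v=\sqrt{\tau\operatorname{tr}H^{-1}}+\sigma\sqrt{2\log(1/\sigma)},\qquad \rho_m=\rho_{\rm K}(m_Y,0),
$$

$$
D=\operatorname{tr}(H^{-1}E)+\sup_y m_y^TEm_y/\tau,\qquad \Delta_{\rm loc}=\sup_{y\in\mathcal Y_{\rm loc}}\Delta_y .
$$

**Theorem 3.** *There is an absolute constant $C_0$ such that, with $\xi=C_0\sigma\big(1+\sqrt{\lambda D}+\lambda\sqrt{\log(1/\sigma)}\big)$,*

$$
\rho_\tau\le\max\{\pi,\ \Delta_{\rm loc},\ \sup_y\|m_y\|+v\}+\xi . \tag{5}
$$

*If also $\sup_y\|m_y\|+v\le\delta$, then*

$$
\tfrac13(\rho_m+v)-\xi\ \le\ \rho_\tau\ \le\ \max\{\pi+\rho_m,\ \Delta_{\rm loc},\ \rho_m+v\}+\xi . \tag{6}
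$$

The smoothness assumptions of Bochkina (2013) give (4) with $H=H_\nu$ and $\mathcal Y_{\rm loc}=\{\|y-y_0\|\le\rho_Y\}$. In her notation, $\lambda\le\tilde\lambda$, $\pi\le\rho_Y$ and $\|m_y\|\le c_1\rho_Y+c_2\nu$. Inequality (5) then improves (1) in two ways.

First, $v$ is at most $\frac12+o(1)$ times the square root in (1). It is of smaller order whenever $\operatorname{tr}H^{-1}/\|H^{-1}\|\to\infty$.

Second, the $o(1)$ term in (1) involves $[(1+\tilde\lambda)/(1-\tilde\lambda)]^{p/2}-1$, which is small only if $p\tilde\lambda\to0$. Here $\xi=o(v)$ as soon as $\sigma\to0$, $\lambda\to0$ and

$$
\lambda D=o\big(\log(1/\sigma)+\operatorname{tr}H^{-1}/\|H^{-1}\|\big).
$$

### 5.2 Examples

**Spectral cutoff.** Take independent $Y_j\sim\mathcal N(j^{-\alpha}x_j,\tau)$ and $g(x)=\frac12\sum_{j\le p}j^{2\kappa+1}x_j^2$, with $\alpha,\kappa>0$. Suppose that $|x_{{\rm true},j}|\le Cj^{-\beta-1/2}$, where $0<\beta<2\alpha+2\kappa+1$. Choose

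$$
J=\tau^{-1/(2\alpha+2\beta+1)},\qquad \nu=J^{-(2\alpha+2\kappa+1)},\qquad p\ge J .
$$

Then (4) holds with $E=0$ and $H=\operatorname{diag}(j^{-2\alpha}+\nu j^{2\kappa+1})$. Splitting the sums at $J$ gives

$$
\tau\operatorname{tr}H^{-1}\asymp J^{-2\beta},\qquad\sigma^2\asymp J^{-2\beta-1},\qquad\|\nu H^{-1}\nabla g(x^\star)\|\le CJ^{-\beta}.
$$

The Gaussian vector $H^{-1}\nabla h_Y(x^\star)$ has covariance at most $\tau H^{-1}$. Take $\delta=1/2$ and $\mathcal Y_{\rm loc}=\{\|H^{-1}\nabla h_y(x^\star)\|\le CJ^{-\beta}\}$ with $C$ large. Gaussian concentration gives $\pi,\Delta_{\rm loc}\le\sigma$, and hence

$$
\rho_\tau\asymp\tau^{\beta/(2\alpha+2\beta+1)} .
$$

This is the contraction rate of Knapik, van der Vaart and van Zanten (2011). The logarithmic loss produced by (1) does not occur.

**Poisson noise.** Let $Y_i/\tau$ be independent Poisson variables with means $(Ax)_i/\tau$, with $n=p$ and a flat prior on $\{Ax\ge0\}$. Suppose that the singular values of $A$ and the entries of $y_0$ lie in a fixed compact subset of $(0,\infty)$. Put $r=\sqrt{\tau(p+\log(1/\tau))}$, and assume only that $p\tau\to0$.

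Chernoff's bound on a $1/2$-net of the sphere, with at most $5^p$ points, gives $\pi\le\tau$ for $\mathcal Y_{\rm loc}=\{\|y-y_0\|\le Cr\}$. With $H=A^T\operatorname{diag}(1/y_{0,i})A$ we have $\|m_y\|\le Cr$ and $v\asymp r$. Take $\delta$ to be a large multiple of $r$. Then (4) holds with $E=CrH$, so $\xi=O(\sqrt\tau+r^2)=o(r)$.

By convexity, $h_y-\min h_y\ge c\delta^2$ outside $\mathcal C$. Inequality (8) in the appendix then gives $\Delta_{\rm loc}\le2^pe^{-c\delta^2/(2\tau)}\le\tau$. Therefore $\rho_\tau\asymp r$. In this example, the condition $p\tilde\lambda\to0$ would require $p^3\tau\to0$.

## 6 Convergence rate for non-smooth priors and boundary points

We return to fixed dimension and a regular likelihood. Let $\varphi(u)=g'(x^\star;u)$ be the one-sided directional derivative of $g$.

### 6.1 Priors that attain the parametric rate

**Corollary 2.** *Let $x^\star$ be interior, $A_1=A$ and $\ker A\ne\{0\}$. Let $g$ be convex, suppose that $x^\star$ is not a minimiser of $g$ on $\mathcal X$, and let $\nu\to0$. Then $\rho_\tau\ge c\sqrt{\tau\log(1/\tau)}$ for small $\tau$. If*

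$$
\varphi(u)>0\quad\text{for all nonzero }u\in\ker A,
$$

*then this order is attained with $\nu=\sqrt{\tau\log(1/\tau)}$. Otherwise $\rho_\tau/\sqrt{\tau\log(1/\tau)}\to\infty$ for every choice of $\nu\to0$.*

The displayed condition says that $x^\star$ is a *sharp* minimiser. Sharpness is known to give linear convergence of regularised point estimates (Grasmair, Haltmeier and Scherzer, 2011; Fadili, Nghia and Tran, 2021), and our upper bound follows their reasoning. For point estimates it is not necessary (Nghia, Pham and Vo, 2024). Corollary 2 shows that for the whole posterior it is.

### 6.2 Piecewise smooth priors with linear constraints

Let $\mathcal X$ be a polyhedron, with tangent cone $T$ at $x^\star$. Let $g=g_1+g_2$, where $g_1$ is convex and $C^2$ in a neighbourhood of $x^\star$, and $g_2$ is a maximum of finitely many affine functions. Define the critical cone

$$
\mathcal K=\{u\in T\cap\ker A:\varphi(u)=0\}.
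$$

We make three assumptions.

- The data do not identify $x^\star$: that is, $T\cap\ker A\ne\{0\}$.
- The prior causes a bias: some $d\in T$ has $\ell(d)=0$ and $\varphi(d)<0$.
- The prior is curved on the critical cone: $u^T\nabla^2g_1(x^\star)u>0$ for nonzero $u\in\mathcal K$.

**Corollary 3.** *If $\nu\to0$ and $\gamma\to0$, then*

$$
\rho_\tau\asymp
\begin{cases}
\nu+\gamma^2\log(1/\gamma), & \mathcal K=\{0\},\\
\nu+\gamma\sqrt{\log(1/\gamma)}, & \mathcal K\ne\{0\}.
\end{cases}
$$

*The best orders are $[\tau\log(1/\tau)]^{1/2}$ and $[\tau\log(1/\tau)]^{1/3}$, respectively.*

When $g_1=0$, uniqueness of $x^\star$ already implies $\mathcal K=\{0\}$. The corollary needs neither strict complementarity nor linear independence of the active constraints. It covers emission tomography with some pixels and some detector means equal to zero.

**Example.** Other exponents occur outside this class. Take $p=2$, $Y\sim\mathcal N(x_1,\tau)$, $x_{{\rm true},1}\ne0$ and $g=|x_1|^q+|x_2|^q$ with $q\ge1$. The variables separate, and $R_{y_0}(s)\asymp\nu+\sqrt s+(s/\nu)^{1/q}$ for small $\nu$ and $s/\nu$. By Theorem 2, the best order is $[\tau\log(1/\tau)]^{1/(q+1)}$.

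## 7 Discussion

Theorem 2 reduces the Ky Fan rate to a deterministic problem about approximate minimisers. In particular, the exponent $1/3$ reflects quadratic growth of the prior along the null space, and is not forced by ill-posedness. As in earlier work, the limit is $x^\star$, which equals $x_{\rm true}$ only if the prior selects the true solution.

Several cases remain open. The sharp constant is obtained under (A3) and in fixed dimension. For heavier tails or growing dimension, Theorem 3 leaves a factor of 3 and requires smoothness. For non-smooth priors with $p$ much larger than $\log(1/\tau)$, the volume of the sublevel sets matters as well as their radius, and (3) should not be expected to give the rate.

## A Appendix: proofs

Throughout, $\hat x_y$ denotes a minimiser of $h_y$ on $\mathcal C$.

### A.1 Proofs of the results in Section 4.2

**Lemma 2.**

*(a) If $h_y$ is continuous and convex on $\mathcal C$, then $R_y(ts)\le(2t-1)R_y(s)$ for $t\ge1$.*

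*(b) Under (A1) and (A2), if $y,y'\in\mathcal E(s_0)$ and $\|y-y'\|\le\eta\sqrt s$, then*

$$
R_y(s)\le[2(1+\sqrt2K\eta)^2-1]\,R_{y'}(s).
$$

*(c) Under (A1) and (A2), $\mathcal R(s)\le CR_{y_0}(s)$. Moreover, $\mathcal R(ts)\le\chi(t)\mathcal R(s)$ for $1\le t\le s_0/s$, where $\chi$ is continuous, does not depend on $\tau$, and satisfies $\chi(1)=1$.*

*Proof.* (a) If $x\in S_y(ts)$, then $x'=\hat x_y+(x-\hat x_y)/t$ belongs to $S_y(s)$. Now use the identity $x-x^\star=t(x'-x^\star)-(t-1)(\hat x_y-x^\star)$.

(b) Take $x\in S_y(s)$ and put $d=h_{y'}(x)-h_{y'}(\hat x_{y'})$. By (A1) and the minimality of $\hat x_{y'}$, we have $d\ge\frac12\|W(x-\hat x_{y'})\|^2$. Hence (A2) gives

$$
d\le h_y(x)-h_y(\hat x_{y'})+K\eta\sqrt s\sqrt{2d}\le s+K\eta\sqrt{2sd}.
$$

Thus $d\le(1+\sqrt2K\eta)^2s$, and (a) applies.

(c) For the first claim, use (b) with $y'=y_0$ and $\eta=\sqrt{2\|\Sigma\|}$. For the second, let $y\in\mathcal E(ts)$. The point $y'=y_0+(y-y_0)/\sqrt t$ lies in $\mathcal E(s)$. Apply (a), and then (b) with $\eta=(\sqrt t-1)\sqrt{2\|\Sigma\|}$. ∎

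*Proof of Theorem 1.* Let $U=(h_y-h_y(\hat x_y))/\tau\ge0$. Take $a\in(0,1)$, a point $x_1\in\mathcal C$ and a Borel set $G\subseteq\mathcal C$. Convexity and a change of variables give

$$
\int_{(1-a)x_1+aG}e^{-U}\ \ge\ a^p\,e^{-(1-a)U(x_1)}\int_Ge^{-aU}. \tag{7}
$$

With $x_1=\hat x_y$ and $G=\mathcal C$, this shows that $\int e^{(1-a)U}d\bar\mu_y\le a^{-p}$. By Markov's inequality,

$$
\bar\mu_y(U\ge t)\le a^{-p}e^{-(1-a)t}. \tag{8}
$$

The same proof gives (8) for $\mu_y$ if $h_y$ is convex on a convex set $\mathcal X$ and is minimised there by $\hat x_y$.

Now fix $a=p/L$. Then $a\le\theta<1$ and $p\log(1/a)=L(\theta-a)$.

*Upper bound.* For $t=L(1+\theta/(1-a))$, the right side of (8) equals $e^{-L}$. Lemma 2(a) gives

$$
R_y(\tau t)\le\Big(1+\frac{2\theta}{1-a}\Big)R_y(\tau L)\le\Lambda R_y(\tau L).
$$

So $\mu_y$ puts mass at most $e^{-L}+\Delta_y$ outside $B(x^\star,\Lambda R_y(\tau L))$.

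*Lower bound.* By (2), it suffices to bound $\rho=\rho_{\rm P}(\bar\mu_y,\delta_{x^\star})$, and we may assume that $\rho<e^{-L}$. The set $G=\mathcal C\cap B(x^\star,\rho)$ has $\bar\mu_y(G)\ge1-\rho>1-e^{-1}$.

Put $t=L(1-\theta)$, and choose $x_1\in S_y(\tau t)$ at distance $R_y(\tau t)$ from $x^\star$. Since $e^{-aU}\ge e^{-U}$, inequality (7) yields

$$
\bar\mu_y\big((1-a)x_1+aG\big)\ge a^pe^{-t}(1-e^{-1})=e^{p-L}(1-e^{-1})>e^{-L}>\rho .
$$

The set $(1-a)x_1+aG$ must therefore meet $G$. This gives $(1-a)R_y(\tau t)\le(1+a)\rho$, and so $R_y(\tau t)\le\Lambda\rho$. Finally, $R_y(\tau L)\le\Lambda R_y(\tau t)$ by Lemma 2(a). ∎

*Proof of Theorem 2.* *The solution of (3).* The oscillation of $h_{y_0}$ on $\mathcal C$ is bounded uniformly in $\tau$, so $S_{y_0}(C)=\mathcal C$ for some constant $C$. Lemma 2(a) then gives $R_{y_0}(\tau)\ge c\tau$.

The function $\mathcal R$ is positive and nondecreasing, and it is continuous by Lemma 2(c). Hence $l\mapsto l+\log\mathcal R(\tau l)$ is continuous and strictly increasing. It is negative near $0$ because $\mathcal R\le\delta<1$, and positive at $l=\log(1/\tau)+C$ for large $C$. Its unique zero is $L_\tau$, and

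$$
L_\tau\le\log(1/\tau)+C,\qquad \varepsilon_\tau\ge c\tau. \tag{9}
$$

*Part 1.* Put $l=\frac12\min\{\log(1/\rho_\tau),\log(1/\tau)\}$, which tends to infinity. By (A3), $\mathbb P(Y\in\mathcal E(\tau l))\to1$. So for small $\tau$ there is $y\in\mathcal E(\tau l)$ with $\rho_{\rm P}(\mu_y,\delta_{x^\star})\le\rho_\tau<e^{-l}$. Theorem 1 gives $R_y(\tau l)\le(1+o(1))\rho_\tau$. By Lemma 2(b),

$$
R_{y_0}(\tau)\le R_{y_0}(\tau l)\le CR_y(\tau l)\to0 .
$$

*Part 2.* By Lemma 2(c), $\mathcal R(\tau l)\to0$ for every fixed $l$. Hence $L_\tau\to\infty$. Write $L=L_\tau$, $s=\tau L$ and $\varepsilon=e^{-L}=\mathcal R(s)$. Lemma 2(c) also gives $\varepsilon\asymp R_{y_0}(s)$. Note that $s\to0$ by (9), and that $\Lambda\to1$ in Theorem 1.

For the upper bound, fix $t\in(1,2)$. By (A3),

$$
\mathbb P(Y\notin\mathcal E(ts))\le e^{-(t-o(1))L}=o(\varepsilon).
$$

For $y\in\mathcal E(ts)$ we have $R_y(s)\le\mathcal R(ts)\le\chi(t)\varepsilon$. Theorem 1 then gives $\rho_{\rm P}(\mu_y,\delta_{x^\star})\le\Lambda\chi(t)\varepsilon+\Delta^\star$. Hence $\rho_\tau\le\Lambda\chi(t)\varepsilon+\Delta^\star$ for small $\tau$. Now let $t\downarrow1$.

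For the lower bound, choose $y_\tau=y_0+\sqrt s\,u_\tau\in\mathcal E(s)$ with $R_{y_\tau}(s)\sim\varepsilon$. The vectors $u_\tau$ lie in the compact set $\mathcal E(1)-y_0$. It therefore suffices to argue along a subsequence on which $u_\tau\to u$.

Fix $\eta>0$. The open ball of radius $\eta$ about $u$ contains points where the rate function is less than 1. By (A3), the event

$$
\{\|Y-y_0-\sqrt s\,u\|<\eta\sqrt s\}
$$

has probability greater than $e^{-L}=\varepsilon$ for small $\tau$. On this event, almost surely, $Y\in\mathcal E(s_0)$ and $\|Y-y_\tau\|\le2\eta\sqrt s$. Lemma 2(b) and Theorem 1 give

$$
\rho_{\rm P}(\mu_Y,\delta_{x^\star})\ge\frac{R_{y_\tau}(s)}{\Lambda^2\,[2(1+2\sqrt2K\eta)^2-1]} .
$$

The right side is at most $\varepsilon$, so it is also a lower bound for $\rho_\tau$. Let $\tau\to0$, and then $\eta\downarrow0$.

*Part 3.* For $y\in\mathcal E(2s)$ and small $\tau$, we have $R_y(2s)\le\chi(2)\varepsilon<\delta$. It follows that $h_y>h_y(\hat x_y)+2s$ on $\mathcal X\setminus\mathcal C$. Otherwise, by convexity, a segment starting at $\hat x_y$ would contain a point of $S_y(2s)$ at distance $\delta$ from $x^\star$. Applying (8) to $\mu_y$, with $a=1/4$ and $t=2L$, gives $\Delta_y\le4^p\varepsilon^{3/2}$. ∎

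### A.2 Proofs of the results in Sections 4.3 and 4.4

*Proof of Lemma 1.* The Legendre transform of $\psi$ is $C^2$ near each $\psi'(\vartheta_i^\star)$. Hence, for $y$ near $y_0$ in $\mathcal E(s_0)$,

$$
f_y(x)-f_y(x^\star)\ge-C\|y-y_0\|^2\qquad\text{for all }x\in\mathcal X .
$$

In particular $\Phi\ge0$. Since $f_y=\frac12f_{y_0}+\frac12f_{2y-y_0}$, it follows that $f_y-f_y(x^\star)\ge\frac12\Phi-C\tau L_\tau$ for $y\in\mathcal E(2\tau L_\tau)$.

For integers $k\ge1$, put $\Psi_k=k\Phi+g-g(x^\star)$. The sets

$$
\{x\in\mathcal X:\|x-x^\star\|\ge\delta,\ \Psi_k(x)\le1/k\}
$$

are compact and decreasing. Their intersection is empty, by the uniqueness of $x^\star$. So there is a $k$ with $\Psi_k>1/k$ on $\mathcal X\setminus\mathcal C$.

For $\nu\le1/(2k)$ we have $h_y-h_y(x^\star)\ge\nu\Psi_k-C\tau L_\tau$. If also $\gamma^2\le\tau_0$, then

$$
\int_{\mathcal X\setminus\mathcal C}e^{-[h_y-h_y(x^\star)]/\tau}\le e^{CL_\tau}\,e^{-(\gamma^{-2}-\tau_0^{-1})/k}\int_{\mathcal X}e^{-\Psi_k/\tau_0}.
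$$

On $x^\star+\tau(\mathcal C-x^\star)$, conditions (A1) and (A2) give $h_y-h_y(x^\star)\le C\tau$. The corresponding integral over $\mathcal X$ is therefore at least $c\tau^p$. By (9),

$$
\Delta^\star\le C\tau^{-C}e^{-1/(k\gamma^2)}=o(\tau)=o(\varepsilon_\tau).\qquad∎
$$

*Proof of Corollary 1.* Since $B$ is positive definite on $\ker A$, the matrix $B+kA^TA$ is positive definite for large $k$. Hence, for small $\delta$, $s_0$ and $\nu$,

$$
\nabla^2h_y\succeq c(A^TA+\nu I)\quad\text{on }\mathcal C. \tag{10}
$$

Conditions (A1) and (A2) follow, with $W$ a multiple of $A$.

*Shape of the sublevel sets.* Let $s\to0$, with $s/\nu\to0$ if $\ker A\ne\{0\}$. All estimates below are uniform in $y\in\mathcal E(s)$. The Lagrange condition gives $\nabla g(x^\star)=A^Tw$, where we take $w=0$ if the gradient vanishes. Thus

$$
\nabla h_y(x^\star)=A^T\zeta,\qquad \zeta=\nu w-M(y-y_0)+o(\sqrt s).
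$$

If $x^\star+u\in S_y(s)$, then (10) gives $\frac c2(\|Au\|^2+\nu\|u\|^2)\le\|\zeta\|\|Au\|+s$. So $\|Au\|^2+\nu\|u\|^2\le C(\nu^2+s)$, and $\mathcal R(s)\to0$.

Put $H_\nu=\Omega+\nu B$. On any ball shrinking to $x^\star$, continuity of the Hessians and (10) show that $\nabla^2h_y$ lies between $(1\pm o(1))H_\nu$. The minimiser $\hat x_y$ is interior to $\mathcal C$. Therefore $S_y(s)$ lies between the two ellipsoids

$$
\hat x_y+(1\pm o(1))\sqrt{2s}\,H_\nu^{-1/2}B(0,1). \tag{11}
$$

*Position of the centre.* We have $\hat x_y-x^\star=-\tilde H^{-1}A^T\zeta$, where $\tilde H=A^T\tilde VA+\nu\tilde B$ is the average Hessian on the segment from $x^\star$ to $\hat x_y$. Here $\tilde V\to V$ and $\tilde B\to B$.

Project the equation $\tilde Hz=A^Te$ onto the range of $A^T$ and onto $\ker A$, and divide the second projection by $\nu$. The resulting system converges to the nonsingular system $\Omega z=A^Te$, $N^TBz=0$. The equation $H_\nu z=\nu e'$ is treated in the same way. This gives

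$$
\tilde H^{-1}A^T\to(I-QB)\Omega^+A^T,\qquad \nu H_\nu^{-1}\to Q, \tag{12}
$$

where $Q=0$ if $\ker A=\{0\}$.

*Part 1.* The matrix $P=\Omega^{-1}A^TM\Sigma^{1/2}$ satisfies $PP^T=\Omega^{-1}$. Up to an error $O(\nu)+o(\sqrt s)$, the vectors $\hat x_y-x^\star$ therefore fill the ellipsoid $\sqrt{2s}\,\Omega^{-1/2}B(0,1)$. With (11), this gives

$$
\mathcal R(s)=(2+o(1))\sqrt{2s/\lambda_{\min}(\Omega)}+O(\nu).
$$

By (3) and (9), $c\sqrt\tau\le\varepsilon_\tau\le C\sqrt{\tau\log(1/\tau)}$. Hence $L_\tau\sim\frac12\log(1/\tau)$, and Theorem 2 gives the claim.

*Part 2.* We have $\Omega b=\nabla g(x^\star)$, so $b=0$ only if $w=0$. Since $\sqrt s=o(\sqrt{s/\nu})$, relations (11) and (12) yield

$$
\mathcal R(s)\sim\max_{\|u\|\le1}\|\nu b+\sqrt{2s/\nu}\,Q^{1/2}u\|. \tag{13}
$$

Here we used that the maximum is at least as large as both $\nu\|b\|$ and $\sqrt{2s\|Q\|/\nu}$.

Taking $s=\tau$ shows that Theorem 2(2) applies and that $\varepsilon_\tau\ge c\gamma$. Thus $L_\tau\le\log(1/\gamma)+C$, and (13) is valid for $s=\tau L_\tau$.

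It remains to replace $L_\tau$ by $\log(1/\gamma)$. Along a subsequence with $\nu\|b\|\le\gamma\log(1/\gamma)$, we have $L_\tau\sim\log(1/\gamma)$. Along a subsequence with the reverse inequality, both expressions are asymptotic to $\nu\|b\|$.

*Part 3.* Denote the min–max by $C_*$; it is positive and attained because $b\ne0$ and $Q\ne0$. Writing $\nu=a(2s)^{1/3}$ in (13) gives

$$
\varepsilon_\tau^3\ge(2-o(1))\,C_*^3\,\tau\log(1/\varepsilon_\tau),
$$

which is the stated lower bound. For the stated $\nu$ we have $\log(1/\gamma)\sim\frac13\log(1/\tau)$, and Part 2 gives equality. ∎

### A.3 Proof of the result in Section 5

*Proof of Theorem 3.* Fix $y\in\mathcal Y_{\rm loc}$. We shall prove that

$$
\rho_{\rm P}(\mu_y,\delta_{x^\star})\le\max\{\Delta_y,\|m_y\|+v\}+\xi, \tag{14}
$$

and that, if $\|m_y\|+v\le\delta$,

$$
\rho_{\rm P}(\mu_y,\delta_{x^\star})\ge\max\{\|m_y\|,v/2\}-\xi. \tag{15}
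$$

If $\|m_y\|+v>\delta$, then (14) follows from the definition of $\Delta_y$. So assume that $\|m_y\|+v\le\delta\le1/2$.

*Step 1: the Gaussian case.* Let $Z\sim\mathcal N(0,\tau H^{-1})$, and let $\Gamma$ be the law of $x^\star+m_y+Z$. Gaussian concentration gives $\mathbb P(\|Z\|>v)\le\sigma$. In particular $\Gamma(\mathcal C)\ge1-\sigma\ge1/2$.

A half-space through the mean has $\Gamma$-measure $1/2$, so $\rho_{\rm P}(\Gamma,\delta_{x^\star})\ge\|m_y\|$. By Anderson's inequality, we also have $\rho_{\rm P}(\Gamma,\delta_{x^\star})\ge\rho_{\rm K}(Z,0)$.

Since $\operatorname{Var}\|Z\|\le\sigma^2$, the median of $\|Z\|$ is at least $\sqrt{\tau\operatorname{tr}H^{-1}}-2\sigma$. This number is less than $1/2$, so it is a lower bound for $\rho_{\rm K}(Z,0)$.

Next let $t=\sqrt{2\log(1/\sigma)}$. If $t\ge2$, integrating the standardised density of the leading principal component over $[t-2,t-1]$ gives

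$$
\mathbb P(\|Z\|\ge\sigma(t-2))\ge\sqrt{2/\pi}\,e^{-(t-1)^2/2}\ge\sigma(t-2),
$$

where $\pi$ denotes the usual constant in this display only. Hence $\rho_{\rm K}(Z,0)\ge\sigma(t-2)$, which is trivial if $t<2$. Altogether,

$$
\rho_{\rm P}(\Gamma,\delta_{x^\star})\ge\max\{\|m_y\|,\ v/2-2\sigma\}. \tag{16}
$$

*Step 2: coupling.* We couple $\bar\mu_y$ with $\bar\Gamma$, the law $\Gamma$ conditioned on $\mathcal C$. The device is the synchronous coupling of Langevin diffusions, used for posterior approximation by Huggins et al. (2018).

In the variable $w=\tau^{-1/2}H^{1/2}(x-x^\star)$, both measures live on the same ellipsoid. Their potentials are $U=h_y/\tau$ and $U_0=\frac12\|w-\bar w\|^2$, where $\bar w=\tau^{-1/2}H^{1/2}m_y$. Put $\tilde E=H^{-1/2}EH^{-1/2}$.

We have $\nabla U(0)=\nabla U_0(0)$. By (4), $\nabla U(w)-\nabla U_0(w)=G_ww$ for a symmetric matrix with $-\tilde E\preceq G_w\preceq\tilde E$. Such a matrix has the form $\tilde E^{1/2}G'\tilde E^{1/2}$ with $\|G'\|\le1$. Therefore

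$$
\|\nabla U(w)-\nabla U_0(w)\|\le\sqrt\lambda\,\|\tilde E^{1/2}w\|,\qquad \nabla^2U\succeq\tfrac12I .
$$

Let $w_t$ and $w'_t$ be the Langevin diffusions for $U$ and $U_0$, normally reflected at the boundary of the ellipsoid. Drive them by the same Brownian motion, and start them from their invariant laws, which are the two measures. Strong solutions exist because the drifts are Lipschitz and the domain is convex (Tanaka, 1979).

By convexity of the domain, the reflection terms do not increase $\|w_t-w'_t\|$. Gronwall's inequality gives

$$
\|w_t-w_t'\|\le e^{-t/2}\|w_0-w_0'\|+\sqrt\lambda\int_0^te^{-(t-r)/2}\|\tilde E^{1/2}w'_r\|\,dr .
$$

Put $q=\max\{1,\log(1/\sigma)\}$. Since $\Gamma(\mathcal C)\ge1/2$, Gaussian concentration yields

$$
\big(\mathbb E\|\tilde E^{1/2}w_r'\|^q\big)^{1/q}\le2\big(\|\tilde E^{1/2}\bar w\|+\sqrt{\operatorname{tr}\tilde E}+C\sqrt{\lambda q}\big)\le C(\sqrt D+\sqrt{\lambda q}),
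$$

with absolute constants. Apply Minkowski's inequality, and take a weak limit of the joint laws along a sequence $t\to\infty$.

Returning to $x$ multiplies distances by at most $\sigma$. By Markov's inequality, we obtain $X\sim\bar\mu_y$ and $X'\sim\bar\Gamma$ with

$$
\mathbb P(\|X-X'\|>\xi_1)\le e^{-q}\le\sigma,\qquad \xi_1=C\sigma(\sqrt{\lambda D}+\lambda\sqrt q).
$$

It follows that $\mu_y(\|x-x^\star\|>\|m_y\|+v+\xi_1)\le\Delta_y+2\sigma$, which proves (14). It also follows that $\rho_{\rm P}(\bar\mu_y,\Gamma)\le\xi_1+2\sigma$. Together with (2) and (16), this proves (15).

*Step 3: random data.* Inequality (14) holds outside an event of probability $\pi$, which gives (5). Excluding also the event $\|m_Y\|>\rho_m$ gives the upper bound in (6).

By (15), $\|m_Y\|\le\rho_{\rm P}(\mu_Y,\delta_{x^\star})+\xi$ for every outcome, so $\rho_m\le\rho_\tau+\xi$. Also $\rho_{\rm P}(\mu_Y,\delta_{x^\star})\ge v/2-\xi$ with probability at least $1/2$, so $v/2\le\rho_\tau+\xi$. Since $\max\{\rho_m,v/2\}\ge(\rho_m+v)/3$, the lower bound in (6) follows. ∎

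### A.4 Proofs of the results in Section 6

We first derive three estimates common to both corollaries, with $T=\mathbb R^p$ in Corollary 2. Write $h=h_{y_0}$, $\hat x=\hat x_{y_0}$ and $R=R_{y_0}(s)$. For small $\delta$, we have $\mathcal C-x^\star=T\cap B(0,\delta)$, the function $g$ is convex and Lipschitz on $\mathcal C$, and regularity gives $\Phi(x^\star+u)\ge c\|Au\|^2$ there. By the definition of $x^\star$, we have $\varphi\ge0$ on $T\cap\ker A$.

*Residual.* If $x^\star+u\in S_{y_0}(s)$, then $c\|Au\|^2+\nu\varphi(u)\le s$. Provided that $\varphi(u)\ge-C\|Au\|$ on $T$, this implies

$$
\|Au\|\le C(\nu+\sqrt s),\qquad\varphi(u)\le s/\nu. \tag{17}
$$

*Bias.* In both corollaries there is $d\in T$ with $\ell(d)=0$ and $\varphi(d)<0$. For small $t>0$, we have $h(x^\star+td)-h(x^\star)\le Ct^2-c\nu t$. Taking $t$ to be a small multiple of $\nu$ gives $h(\hat x)-h(x^\star)\le-c\nu^2$. On the other hand, $h(\hat x)-h(x^\star)\ge-C\nu\|\hat x-x^\star\|$. Hence

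$$
R\ge c\nu. \tag{18}
$$

*Spread.* Let $k\in T\cap\ker A$ be a unit vector, and suppose that $4R\le\delta$. The point $\hat x+3Rk$ lies in $\mathcal C$ at distance at least $2R$ from $x^\star$, so it is not in $S_{y_0}(s)$. Since $Ak=0$,

$$
s<\nu\,[g(\hat x+3Rk)-g(\hat x)]\le C\nu R. \tag{19}
$$

*Proof of Corollary 2.* For the lower bounds, it suffices to consider a sequence along which $\rho_\tau\to0$. Theorem 2 then applies. With $s=\tau L_\tau$, it gives $R\asymp\varepsilon_\tau\to0$ and $\rho_\tau\ge(1-o(1))\varepsilon_\tau$. By (18) and (19), $\tau\log(1/\varepsilon_\tau)\le C\varepsilon_\tau^2$. Thus $\varepsilon_\tau\ge c\sqrt{\tau\log(1/\tau)}$.

Suppose that $\varphi(k)=0$ for some unit vector $k\in\ker A$. The bracket in (19) is at most $3R\,g'(\hat x+3Rk;k)$. Directional derivatives of a finite convex function are upper semicontinuous (Rockafellar, 1970, Theorem 24.5), so this is at most $o(R)$. Hence $\tau\log(1/\varepsilon_\tau)=o(\varepsilon_\tau^2)$, and $\varepsilon_\tau/\sqrt{\tau\log(1/\tau)}\to\infty$.

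Suppose instead that $x^\star$ is sharp. Compactness of the unit sphere gives $\varphi(u)+C\|Au\|\ge c\|u\|$ for all $u$. So (17) applies. Since $2\sqrt s\le\nu+s/\nu$, it yields $R\le C(\nu+s/\nu)$. Take $\nu=\sqrt{\tau\log(1/\tau)}$, and use (9) and Theorem 2. ∎

*Proof of Corollary 3.* For small $\delta$,

$$
g(x^\star+u)-g(x^\star)=\varphi(u)+r(u),\qquad 0\le r(u)=\tfrac12u^T\nabla^2g_1(x^\star)u+o(\|u\|^2),
$$

and $\varphi$ is a maximum of finitely many linear forms. We use the theorem of Hoffman (1952): the distance from a point to the nonempty solution set of a linear system of equalities and inequalities is at most a constant times the violation of the system. The constant depends only on the coefficient matrix.

*Upper bound.* Let $\nu\to0$ and $s/\nu\to0$. Since $\mathcal K=\{u\in T:Au=0,\ \varphi(u)\le0\}$, Hoffman's theorem gives

$$
\operatorname{dist}(u,\mathcal K)\le C(\|Au\|+\max\{\varphi(u),0\}),\qquad u\in T. \tag{20}
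$$

The function $\varphi$ is Lipschitz and vanishes on $\mathcal K$, so (20) implies $\varphi(u)\ge-C\|Au\|$ on $T$. Thus (17) applies. Every $x^\star+u\in S_{y_0}(s)$ therefore satisfies $\operatorname{dist}(u,\mathcal K)\le C(\nu+s/\nu)$. If $\mathcal K=\{0\}$, this gives $R\le C(\nu+s/\nu)$.

If $\mathcal K\ne\{0\}$, apply Hoffman's theorem at the origin to the system

$$
u'\in T,\qquad Au'=Au,\qquad\varphi(u')\le\varphi(u).
$$

The system is solved by $u$, and its violation at the origin is at most $C\|Au\|$. So it has a solution with $\|u'\|\le C(\nu+\sqrt s)$. From $h(x^\star+u)\le h(x^\star+u')+s$ we obtain

$$
r(u)\le r(u')+s/\nu\le C(\nu^2+s/\nu).
$$

The curvature assumption on $\mathcal K$ gives $\|u\|^2\le C[r(u)+\operatorname{dist}(u,\mathcal K)^2]$ for small $\delta$. Hence $R\le C(\nu+\sqrt{s/\nu})$.

*Lower bound.* In both cases $R\to0$, so (18) and (19) give $R\ge c(\nu+s/\nu)$. If $k\in\mathcal K$ is a unit vector, subadditivity of $\varphi$ shows that the bracket in (19) is at most $r(\hat x-x^\star+3Rk)\le CR^2$. Then $R\ge c\sqrt{s/\nu}$ as well.

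*Conclusion.* We have proved that

$$
R_{y_0}(s)\asymp\nu+(s/\nu)^a,
$$

with $a=1$ if $\mathcal K=\{0\}$ and $a=1/2$ otherwise. Taking $s=\tau$ shows that Theorem 2(2) applies and that $L_\tau\le2a\log(1/\gamma)+C$. We may therefore take $s=\tau L_\tau$, which gives $\varepsilon_\tau\asymp\nu+(\gamma^2L_\tau)^a$.

If $\nu\le\gamma^a$, then $L_\tau\asymp\log(1/\gamma)$. Otherwise $\nu$ dominates both $(\gamma^2L_\tau)^a$ and $(\gamma^2\log(1/\gamma))^a$. This proves the formula for $\rho_\tau$.

Finally, $\nu+(s/\nu)^a\ge s^{a/(1+a)}$. So $\varepsilon_\tau\ge c[\tau\log(1/\tau)]^{a/(1+a)}$, and this order is attained with $\nu=[\tau\log(1/\tau)]^{a/(1+a)}$. ∎
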